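# Signs and zeros of the inverse covariance matrix of an Ising model on a graph with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse covariance matrix of a binary graphical model on a tree is supported on the edges. We study what replaces this fact when the graph has cycles. For weakly coupled Ising models whose means stay away from 1/2, we express each off-diagonal entry as an edge term plus a sum over ladder-shaped subgraphs, each of known sign. The coupling threshold does not depend on the number of variables. For attractive models with all means on one side of 1/2, it follows that the inverse covariance is an M-matrix, and that an entry vanishes exactly when its two vertices share neither an edge nor a cycle. Two further results hold at every coupling strength. On any graph, averaging an entry over the mean of one endpoint gives exactly minus the coupling. On series-parallel graphs, symmetric attractive models have M-matrix inverse covariances. The M-matrix property for all graphs and all coupling strengths remains open.

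## 1. Introduction

For a Gaussian vector, the inverse covariance matrix Γ records both the graph and the signs of the interactions. Loh and Wainwright [10] asked what it records for other distributions. They proved that for binary variables it is graph-structured whenever the graph has singleton separator sets. For other graphs they restored this structure by adding higher-order statistics along a triangulation. The ordinary matrix Γ, which is what the graphical Lasso estimates, was left undescribed on such graphs.

Their four-cycle example suggests a description. The entries at the two nonedges are nonzero, but they are negative, like those at the edges. Thus Γ is an *M-matrix*: it is positive definite, with nonpositive off-diagonal entries. Among Gaussian vectors, this property characterizes total positivity [6]. Attractive Ising models are totally positive [9], but that concerns conditional distributions and does not directly constrain linear regression coefficients.

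**Conjecture.** For a ferromagnetic Ising model on any finite graph, with nonnegative external fields in the ±1 parametrization, Γ is an M-matrix.

We do not prove this conjecture in full. Our main result proves it on all bounded-degree graphs, uniformly in their size, when the couplings are weak and the means are bounded away from 1/2. It also determines the support of Γ in that regime. A second result proves it at all coupling strengths for series-parallel graphs in zero field.

In statistical mechanics, −Γ off the diagonal is the direct correlation function. Its expansion over two-connected diagrams is classical [4, 12, 13], and convergence results are available [8]. Convergence gives upper bounds, but it does not give signs uniformly in the graph. The corrections to the leading diagram have both signs, and they grow relative to that diagram with the distance between the vertices. The difficulty is to group all the terms into pieces of known sign.

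Two earlier ideas guide our grouping. Sudderth, Wainwright and Willsky [15] used the same condition on the means to make the loop series of the partition function positive. Cutting diagrams at narrow places is the idea behind Ornstein–Zernike theory [2]. On the statistical side, Meng, Obuchi and Kabashima [11] analyzed linear regression for Ising models on tree-like graphs. We make no assumption on girth.

Section 2 introduces notation and ladders. Section 3 states the population-level results and proves the main theorem. Section 4 gives a consequence for graph selection. The technical lemmas are proved in the Appendix.

## 2. Background and problem setup

### 2.1. Ising models and mean parameters

Let G = (V, E) be a graph on p vertices, and let X ∈ {0,1}^V have distribution

$$q(x)\propto\exp\Big\{\sum_{a\in V}h_ax_a+\sum_{ab\in E}\theta_{ab}x_ax_b\Big\}.$$

Set θ_ab = 0 for nonedges. The model is *attractive* if θ_e > 0 on every edge. Write Σ = cov(X), Γ = Σ⁻¹, and

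$$\mu_a=\mathbb E X_a,\qquad v_a=\mu_a(1-\mu_a),\qquad u_a=1-2\mu_a .$$

For fixed θ, the map h ↦ μ is a diffeomorphism onto (0,1)^V with Jacobian Σ [16]. We therefore use (μ, θ) as parameters, and write ∂_a = ∂/∂μ_a. Define

$$A(\mu,\theta)=\min_h\ \log\sum_x\exp\Big\{\sum_{ab\in E}\theta_{ab}(x_a-\mu_a)(x_b-\mu_b)+\langle h,x-\mu\rangle\Big\}.\tag{1}$$

The conjugate dual of the log partition function is −A − ∑θ_ab μ_a μ_b, and its Hessian is Γ [10, Lemma 1]. Hence, for s ≠ t,

$$-\Gamma_{st}=\theta_{st}+\partial_s\partial_tA,\qquad \frac{\partial A}{\partial\theta_{ab}}=\Sigma_{ab}.\tag{2}$$

### 2.2. Ladders

A cycle through s and t consists of two paths, called *rails*, which we order from s to t.

**Definition.** An *(s,t)-ladder* is a subgraph of G − st consisting of a cycle through s and t together with zero or more *rungs*. A rung is a path joining an inner vertex of one rail to an inner vertex of the other, and otherwise avoiding the cycle. Rungs have disjoint interiors, and no two have the same pair of ends. They do not cross: no rung is strictly earlier than another on one rail and strictly later on the other.

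Writing |L| for the number of edges of a ladder L, we give it the weight

$$w(L)=u_su_t\prod_{e\in L}\theta_e\prod_{a\in V(L)\setminus\{s,t\}}v_a\,u_a^{\deg_L(a)-2}.\tag{3}$$

The total degree of (3) in the variables u is two plus twice the number of rungs. So w(L) > 0 when the model is attractive and the u_a are all positive or all negative.

### 2.3. Polymer sums

We use the Kotecký–Preiss criterion [7], in the form of [3, Chapter 5]. Consider countably many *polymers* Y with activities z(Y), and a symmetric, reflexive incompatibility relation. Suppose that a ≥ 0 satisfies ∑|z(Y)|e^{a(Y)} < ∞ and

$$\sum_{Y'\text{ incompatible with }Y}|z(Y')|e^{a(Y')}\le a(Y)\quad\text{for every }Y.\tag{4}$$

Let Ξ be the sum of ∏z(Y) over finite, pairwise compatible families. Then Ξ is the exponential of an absolutely convergent series in the activities, with real coefficients. The terms involving a given Y have total absolute value at most |z(Y)|e^{a(Y)}.

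## 3. Inverse covariance matrices and graph structure

### 3.1. Ladder expansion and sign structure

Fix d ≥ 3 and δ ∈ (0, 1/4]. Throughout, C denotes constants depending only on d and δ.

**Theorem 1 (Ladder expansion).** There is β₀ = β₀(d, δ) > 0 with the following property. Suppose that G has maximum degree at most d, that β := max_e |θ_e| ≤ β₀, and that

$$\delta\le\mu_a\le1-\delta,\qquad |1-2\mu_a|\ge\delta\qquad\text{for all }a\in V.$$

Then for all s ≠ t,

$$-\Gamma_{st}=(1+\varepsilon_{st})\,\theta_{st}+\sum_{(s,t)\text{-ladders }L}w(L)\,\Xi_L,\tag{5}$$

where |ε_st| ≤ Cβ, every Ξ_L is **strictly positive**, and |log Ξ_L| ≤ Cβ^{1/10}|L|.

The couplings may have either sign, and their magnitudes need not be comparable. We take β₀ small enough that |ε_st| ≤ 1/2, 2^{−|L|} ≤ Ξ_L ≤ 2^{|L|} and 2d²β₀ ≤ 1/2.

**Corollary 1 (Signs and zeros).** Suppose in addition that the model is attractive and that all means lie on the same side of 1/2. Then:

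(a) Γ is an M-matrix, and −Γ_st ≥ θ_st/2 for all s ≠ t.

(b) Γ_st = 0 if and only if s and t are nonadjacent and lie on no common cycle.

(c) If s and t are nonadjacent, their shortest common cycle has length g, and α = min_e θ_e, then

$$(\alpha\delta/4)^g\le-\Gamma_{st}\le2\,(2d^2\beta)^g.$$

*Proof.* Every ladder contributes a positive term to (5), which gives (a) and (b). The shortest cycle alone gives the lower bound in (c). At most d^{2k} connected multigraphs on G with k edges contain a given vertex, since doubling the edges produces a closed walk of length 2k. Also |w(L)| ≤ β^{|L|}. Summing over k ≥ g gives the upper bound. ∎

Part (b) holds for every parameter in the stated range, with no exceptional set. Part (a) implies that the Gaussian limit of sums of independent copies of X is totally positive. Sign-constrained Gaussian estimators such as that of [14] therefore impose a constraint that Γ satisfies.

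### 3.2. Exact graph structure on average

The ladder terms change sign with u_s. The next result shows that, at any coupling strength, the contribution of all cycles cancels exactly on averaging over μ_s.

**Theorem 2.** For any graph, any real couplings and any s ≠ t, with all means other than μ_s held fixed,

$$\lim_{\epsilon\downarrow0}\int_\epsilon^{1-\epsilon}\Gamma_{st}(\mu,\theta)\,d\mu_s=-\theta_{st}.$$

*Proof.* Let η be the node parameters that give the model on G − s the means (μ_a)_{a≠s}. Given X_s = 0, the other variables follow the model on G − s with node parameters h_a. Their conditional means differ from μ_a by at most μ_s. Hence h_t → η_t as μ_s → 0.

Given X_s = 1, the node parameters are h_a + θ_sa, and the conditional means differ from μ_a by at most 1 − μ_s. Hence h_t + θ_st → η_t as μ_s → 1. Since Γ_st = ∂_s h_t, the result follows. ∎

The comparison of endpoints is related to entropy balancing for logistic models [17]. By Theorem 2, an entry at a nonedge either vanishes for all μ_s or takes both signs. Some condition on the means is therefore necessary in Corollary 1.

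### 3.3. Symmetric models

Call the model *symmetric* if the law of σ = 2X − 1 is invariant under σ ↦ −σ. This is the zero-field case, which Theorem 1 excludes.

**Theorem 3.** Consider a symmetric model with couplings of any magnitude.

(a) If s and t are separated by at most two other vertices, then Γ_st = 0.

(b) If the model is attractive and G has no K₄ minor, then Γ is an M-matrix.

Outerplanar graphs contain no subdivision of K_{2,3}. By Menger's theorem and part (a), Γ is graph-structured for symmetric models on all of them. The proof of Theorem 3 is in Appendix D.

### 3.4. Proof of Theorem 1

For a nonempty multigraph H with edge multiplicities n_e, put

$$|H|=\sum_e n_e,\qquad H!=\prod_e n_e!,\qquad \theta^H=\prod_e\theta_e^{n_e},\qquad f(H)=\prod_e\Big(\frac{\partial}{\partial\theta_e}\Big)^{n_e}A\,\Big|_{\theta=0}.$$

The coefficient f(H) depends only on H and the means at its vertices.

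**Lemma 1.** There is r = r(d, δ) > 0 such that, on any graph of degree at most d, each edge covariance Σ_ab(μ, θ) extends holomorphically, with bound C, to complex μ within r of [δ, 1−δ]^V coordinatewise and complex θ with ‖θ‖_∞ ≤ r. Consequently |f(H)| ≤ H! C^{|H|} for such μ.

Call H *nonseparable* if it is connected and has no cut vertex.

**Lemma 2 (Cut identities).**

(a) f(H) = 0 unless H is nonseparable.

(b) Suppose that H consists of an edge ab and subgraphs H₁ ∋ a and H₂ ∋ b sharing only a vertex c ∉ {a, b}. Then

$$f(H)=f(H_1+ac)\,f(H_2+cb)/v_c .$$

(c) Suppose that exactly three edges join complementary vertex sets U and U′. Let H/U be obtained by contracting U to a new vertex of mean 1/4 and discarding loops. Then

$$f(H)=(32/3)^2f(H/U)\,f(H/U').$$

(d) Subdividing an edge by a new vertex a multiplies f by v_a. For a ladder, f(L) = ∏_a v_a u_a^{deg_L(a)−2}.

Assume for now that s and t are nonadjacent, and put c(H) = ∂_s∂_t f(H)/H!. By (2) and the two lemmas, for small β,

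$$-\Gamma_{st}=\sum_H c(H)\,\theta^H.\tag{6}$$

The sum is over nonseparable multigraphs on G containing s and t, and it converges absolutely. For a ladder, c(L)θ^L = w(L), since s and t have degree two and ∂_a v_a = u_a.

We now assign a ladder to each H in (6). Fix a small generic perturbation of the edge lengths of G, so that "shortest" is unambiguous.

1. Let O be the shortest cycle of H through s and t. An edge of O is *rigid* if every such cycle uses it. In particular, an edge with a parallel copy is not rigid.
2. Deleting the rigid edges from O leaves components called *segments*, which may be single vertices. A *connector* is a path in H between two different segments, with no edge or inner vertex on O.
3. For each pair of segments that has a connector, choose the shortest one. An edge of it is *rigid* if every connector of that pair uses it.

The *skeleton* sk(H) is O together with the chosen connectors. Delete all rigid edges from H. The remaining components that contain an edge are the *gadgets* of H.

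An *ornament* of a ladder L is a multigraph Y such that L + Y is nonseparable, has skeleton L, and has exactly one gadget, denoted K(Y). Two ornaments are *compatible* if their gadgets are vertex-disjoint and at most one rung of L has an end in each.

**Lemma 3 (Skeletons).**

(a) sk(H) is a ladder, and each gadget meets it in a connected subgraph.

(b) If K is a gadget and Y = K − sk(H), then |K| ≤ 10|Y|.

(c) The map {Y_i} ↦ L + ∑Y_i is a bijection from pairwise compatible families of ornaments of L to multigraphs with skeleton L. The gadgets of the image are the K(Y_i).

**Lemma 4 (Factorization).** For compatible ornaments,

$$\frac{c(L+\sum_iY_i)}{c(L)}=\prod_i\frac{c(L+Y_i)}{c(L)},\qquad\text{and}\qquad\Big|\frac{c(L+Y)}{c(L)}\Big|\le C^{|K(Y)|}.$$

The rungs are kept in the skeleton for a reason. Two distant connections between the rails can cross, so treating them as ornaments would make compatibility a long-range condition. With the rungs fixed in advance, compatibility is local.

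Set z(Y) = θ^Y c(L+Y)/c(L). Grouping (6) by skeleton gives

$$-\Gamma_{st}=\sum_Lw(L)\,\Xi_L,\qquad \Xi_L=\sum_{\{Y_i\}\text{ compatible}}\ \prod_i z(Y_i).$$

By Lemmas 3(b) and 4, |z(Y)| ≤ (Cβ^{1/10})^{|K(Y)|}. Given L, the gadget determines the ornament. So for every vertex b,

$$\sum_{Y:\ b\in K(Y)}|z(Y)|e^{|K(Y)|}\le\eta:=\sum_{k\ge1}\big(ed^2C\beta^{1/10}\big)^k.$$

The gadget of an ornament incompatible with Y contains either a vertex of K(Y) or the other end of a rung ending in K(Y). There are at most 2(d+1)|K(Y)| such vertices. Thus (4) holds with a(Y) = |K(Y)| once 2(d+1)η ≤ 1. The activities are real and every gadget meets L. Hence Ξ_L > 0 and |log Ξ_L| ≤ η|L|.

Finally, let s and t be adjacent. Apply the result just proved to G − st, with the same means. By (2), restoring the edge changes −Γ_st by

$$\theta_{st}+\int_0^{\theta_{st}}\partial_s\partial_t\Sigma_{st}\,d\theta'_{st}.$$

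Since Σ_st vanishes at θ = 0, Lemma 1, the Schwarz lemma and Cauchy's estimate bound the integrand by Cβ. This proves (5). ∎

## 4. Consequences for graph structure estimation

Under the assumptions of Corollary 1, cycles can create spurious entries but cannot cancel a true edge. This gives a guarantee that uses only an estimate of the ordinary covariance matrix.

The rows of Γ have ℓ₁-norm at most some M = M(d, δ). Off the diagonal, this follows by summing (5) over t. On the diagonal, Γ_ss ≤ 1/E var(X_s | X_{V∖s}) ≤ C.

Suppose that ‖Σ̂ − Σ‖_max ≤ ε. Following the idea of CLIME [1], use linear programming to find a matrix Γ̂ with row ℓ₁-norms at most M and ‖Γ̂Σ̂ − I‖_max ≤ Mε. The matrix Γ is feasible. Fix τ ≥ 4M²ε, and select the pairs s < t with −Γ̂_st > τ.

**Corollary 2.** Every edge with θ_st > 3τ is selected. Every selected nonedge has both ends on a cycle whose length g satisfies 4(2d²β)^g > τ. In particular, the graph is recovered exactly if 4(2d²β)⁴ ≤ τ < α/3.

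*Proof.* We have Γ̂ − Γ = (Γ̂Σ − I)Γ, so ‖Γ̂ − Γ‖_max ≤ 2M²ε ≤ τ/2. Apply Corollary 1, noting that a cycle through two nonadjacent vertices has length at least four. ∎

Suppose that each entry of n independent samples is missing independently with known probability ρ. By Hoeffding's inequality, the corrected covariance estimator of [10] has ε = O((1−ρ)⁻²√(log p / n)) with high probability. So n ≳ M⁴ log p / (τ²(1−ρ)⁴) samples suffice, with no assumption on separators or incoherence.

## 5. Discussion

The ordinary inverse covariance matrix retains exact structure on graphs with cycles. Averaged over one mean, it returns the couplings. For weak attractive interactions with consistently biased means, it has the Gaussian sign pattern, and its support is obtained by completing each two-connected component of the graph.

The threshold β₀ is small, and we have not optimized it. The proof also uses u_a ≠ 0 in an essential way. In zero field all ladder weights vanish, and Theorem 3(a) shows that three disjoint paths are needed to produce an entry at a nonedge. The conjecture remains open on general graphs in zero field and at strong coupling.

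## Appendix

### A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let Z(π, θ) be the expectation of ∏_{ab}(1 + (e^{θ_ab} − 1)X_aX_b) under independent Bernoulli variables with means π_a. This is a polymer sum over vertex-disjoint connected edge sets S, with activities

$$\prod_{e\in S}(e^{\theta_e}-1)\prod_{a\in V(S)}\pi_a .$$

For complex |π_a| ≤ 2 and |θ_e| ≤ 2r, with r small, (4) holds with a(S) = |S|. The terms of log Z involving a given vertex then total O(r). The tilted measure has moments

$$\mu_a=\pi_a+\pi_a(1-\pi_a)\frac{\partial\log Z}{\partial\pi_a},\qquad \mathbb E X_aX_b=\frac{\partial\log Z}{\partial\theta_{ab}}.$$

For |π_a| < 3/2 and |θ_e| ≤ r, Cauchy's estimate shows that the two derivatives are O(r) and O(1), respectively.

Given μ, consider the map π ↦ (μ_a − π_a(1−π_a) ∂log Z/∂π_a)_a. It sends the polydisc of radius 3/2 into that of radius 5/4. By the Earle–Hamilton theorem [5], it has a unique fixed point, the limit of its iterates, which is holomorphic in (μ, θ). For real data this point is real and within O(r) of μ, so it represents the Ising model with means μ. This proves the first claim. The second follows from (2) and Cauchy's estimate. ∎

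**Lemma 2.** Suppose that a graph is the union of two subgraphs sharing only c. Take the Ising model with the prescribed means on each, and glue them conditionally independently given X_c. The result is an Ising model with the prescribed couplings and means, so by uniqueness it is the model on the union. Covariances within one part therefore do not depend on couplings in the other. The same holds for disjoint parts. With (2), this proves (a).

Conditional expectations given the binary variable X_c are affine, so Σ_ab = Σ_ac Σ_cb / v_c for a and b in different parts. Differentiating in the edges of H₁ and H₂ proves (b).

For (c), let the three edges be a_ib_i, with separate couplings ξ_i. At ξ = 0 the two sides are independent. The functions ψ_i = (X_{a_i} − μ_{a_i})(X_{b_i} − μ_{b_i}) then have mean zero and are uncorrelated with every X_a. The minimizer in (1) therefore moves by O(|ξ|²), and

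$$A(\xi)=A(0)+\log\mathbb E\,e^{\sum_i\xi_i\psi_i}+O(|\xi|^4).$$

The mixed third derivative is Eψ₁ψ₂ψ₃, a product of one third central moment from each side. Thus f(H) = k_U k_{U′}, where each factor depends only on its own side. A single vertex of mean 1/4 has k = 3/32, which gives (c).

The same expansion gives f = v_av_b for a double edge and f = v_au_av_bu_b for a triple edge. The subdivision rule follows from (b), taking H₂ to be a single edge. The product formula in (d) is consistent with (b). Cutting a ladder between consecutive rungs reduces it to subdivided double and triple edges, which proves (d). ∎

### B. Proof of Lemma 3

A *fragment* is either an edge outside O with both ends on O, or a component of H − V(O) together with its incident edges.

**Part (a).** Let e be a rigid edge on one rail. By Menger's theorem, some inner vertex c of the other rail separates s from t in H − e. We call {e, c} a *cut*. No fragment attaches strictly on both sides of a cut.

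Consequently, the attachments of a fragment on each rail lie in a single segment. A fragment therefore meets at most two segments. If it meets two, it attaches at neither s nor t. Thus connectors join inner vertices of opposite rails, and connectors of different pairs lie in different fragments.

Two connectors of different pairs have a rigid edge between their ends on at least one rail. The corresponding cut shows that they do not cross. Hence L = sk(H) is a ladder.

We record an observation. *Delete any set of rail edges from a ladder. If every rung joins two different components of the remaining cycle, and no two rungs join the same pair, then the rungs form a forest on these components.*

To see this, order the rungs from s to t. Between consecutive rungs, some rail has a deleted edge. Let S be the component containing the later rung's end on that rail. If an earlier rung met S, then S would extend through t and back along the other rail, and so would contain both ends of the later rung. Thus each rung meets a new component, which proves the observation.

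Let F₀ be the set of rigid rail edges. A rigid rung edge e is a bridge of H − F₀. Otherwise its two segments would be joined by a sequence of connectors avoiding e. By the forest property, one of these connectors would join that same pair, contradicting rigidity.

Each component of H − F₀ contains exactly one component of L − F₀. Deleting bridges that belong to L preserves this property. So each gadget meets L in a connected subgraph.

**Part (b).** Fix a rung. Take the union of the fragments meeting both of its segments, and contract each of these segments to a point. The nonrigid edges of the rung lie in two-edge-connected components of this graph.

In each such component, two edge-disjoint paths join the entry and exit points of the rung. By minimality, the rung uses at most half the edges of the component. The other edges lie outside L and in the same gadget. Hence K contains at most |Y| rung edges, and so it contains m ≤ 2|Y| edges outside O.

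Any cycle O′ through s and t contains F₀. The symmetric difference of O and O′ is an even subgraph of H − F₀, so O′ uses no rigid rung edge. Both cycles cross each cut from the side of s to the side of t. Replacing O ∩ K by O′ ∩ K therefore gives an s–t flow of value two with unit capacities at the other vertices. This flow contains a cycle through s and t. We call this the *exchange argument*. It shows that every edge of O ∩ K can be avoided within O ∪ K.

Form the usual flow network on O ∪ K. Each vertex other than s and t becomes an arc of capacity one and cost zero. Each edge gives two arcs of capacity one and cost one. Since O is a minimum-cost flow, its residual network has no negative cycle.

Discard the unused opposite arc of each rail edge. This does not affect reachability, since the residual rail already leads backward. At most 2m arcs of positive cost remain. Each edge of O ∩ K, being avoidable, has its reversed arc on a residual cycle.

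Consider a strong component with k arcs of positive cost. Suppose that its reversed rail arcs span ℓ edges of one rail. Traverse these edges backward, at cost −ℓ, and return by a simple path within the component, at cost at most k. This gives ℓ ≤ k. Summing over both rails and all components gives |O ∩ K| ≤ 4m. Therefore |K| ≤ 5m ≤ 10|Y|.

**Part (c).** A ladder is its own skeleton, with every edge rigid. This accounts for the empty family.

Let H = L + ∑Y_i, where the multigraphs K_i = T_i + Y_i are connected and vertex-disjoint, and T_i = K_i ∩ L is connected. Let F be the set of edges of L lying in no T_i, and let F₀ = F ∩ O. By (a) and (b), it suffices to prove that the following statements are equivalent.

- (I) H has skeleton L and gadgets K_i.
- (II) The Y_i are compatible ornaments with gadgets K_i.

Nonseparability passes in both directions, because L is nonseparable and all edges at a vertex of K_i outside L belong to K_i.

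*Step 1: under either statement, every edge of F₀ lies in a cut of H, and every edge of F ∖ F₀ is a bridge of H − F₀.*

Under (I) this was proved in (a). It also gives compatibility, since two rungs between the same two gadgets would put a bridge on a cycle.

Assume (II), and let e ∈ F₀. Choose a cut {e, c} of L. Each T_i not containing c lies on one side of it. So if c lies in no K_i, the cut extends to H. If c ∈ K_i, choose a cut {e, c′} of L + Y_i. This extends to H unless c′ ∈ K_j for some j ≠ i.

In that remaining case, both c and c′ give cuts of L, so no rung ends strictly between them. The rail between them contains an edge e′ ∈ F. Then {e, e′} is an edge cut of L separating s from t, and it extends to H. An endpoint of e′ gives the required cut.

Next, no rung has both ends in one component of O − F₀, since this would already happen in some L + Y_i. No two rungs join the same two components. If those components lie in different gadgets, compatibility excludes it. Otherwise it would already happen in L or in some L + Y_i. By the observation in (a), the edges of F ∖ F₀ are bridges of L − F₀. Since each T_i is connected, they are bridges of H − F₀.

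*Step 2: the conditions on the cycle are local.*

Step 1 makes the exchange argument available for each K_i. It shows that O is shortest in H if and only if it is shortest in every L + Y_i. It also shows that an edge of O ∩ T_i is avoidable in H if and only if it is avoidable in L + Y_i.

For j ≠ i, no edge of O ∩ T_j is avoidable in L + Y_i, since an exchange in K_j would avoid it within L. Under either statement, then, the segments of H are the components of O − F₀. The segments of L + Y_i are those inside K_i, together with the remaining single vertices.

*Step 3: the conditions on connectors are local.*

A fragment containing an edge of a rung R contains all of R. Consider the property that this fragment contains no other rung and attaches only to the two segments at the ends of R.

Under (I) the property holds in H, and it passes to each L + Y_i. Under (II) it holds in each L + Y_i. It then holds in H, where the fragment of R is the union of its fragments in the graphs L + Y_i. Every fragment containing no rung lies in a single K_i, and is the same in H as in L + Y_i.

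Thus all connectors of H join pairs of segments joined by rungs if and only if the same is true in every L + Y_i.

If R lies in K_i, all connectors of its pair lie in K_i, by Step 1. Otherwise they all pass through the edges of R ∩ F, and their routes through the individual K_i can be chosen independently. In both cases, the minimality of R and the avoidability of its edges can be tested in each L + Y_i separately. Hence (I) and (II) are equivalent. ∎

### C. Proof of Lemma 4

Let H = L + ∑Y_i. We cut H into pieces using Lemma 2(b) and (c), making the same cuts in L. At each cut, the ratio f(H)/f(L) becomes the product of the corresponding ratios for the two pieces. Subdividing a new edge does not change these ratios. All new vertices receive mean 1/4.

First take a rigid rail edge e and a cut {e, c}, and apply Lemma 2(b). In each piece, subdivide the new edge three times, and let the middle vertex replace the missing terminal. Any cycle through the terminals of one piece extends, along the rails of the other, to a cycle through the previous terminals. So the remaining original rigid rail edges are still unavoidable.

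Repeat until none of these edges remains. No fragment is cut in this process. The original part of the cycle in each piece now consists of at most two paths, each contained in a segment of H.

Suppose that a piece has two such paths, P and Q, and that they lie in different components after all rigid edges of H are deleted. They are joined at both ends by new paths. There are two cases.

- If no fragment of the piece joins P to Q, separate them by Lemma 2(b), using a new edge at one end and a new vertex at the other.
- Otherwise, the rung between their segments has rigid edges. These lie on every connector, so the rung belongs to this piece. Each rigid edge forms a three-edge cut with one new edge from each end. Apply Lemma 2(c) at these edges in turn.

Now the original vertices of each piece either lie in one gadget or reduce to a single vertex outside all gadgets. After superfluous subdivisions are suppressed, each piece has a bounded number of new edges. Its part of the skeleton is a subdivided double or triple edge, and its underlying graph has degree at most d. A piece with no edge of H − L has ratio one.

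Let g_i be the product of the ratios of the pieces containing edges of Y_i. The same cuts apply to L + Y_i, so

$$f(H)=f(L)\prod_i g_i,\qquad f(L+Y_i)=f(L)\,g_i .$$

Each g_i depends only on the means in K(Y_i).

There are at most |Y_i| pieces in g_i, of total size at most C|K(Y_i)|. Shrink r so that r ≤ δ/8. Lemma 1 bounds the numerators from above, and Lemma 2(d) bounds the denominators from below. For complex means within r of the given ones, we obtain

$$|g_i|\le (L+Y_i)!\;C^{|K(Y_i)|}.$$

Finally, f(L) depends on μ_s and μ_t only through the factor v_sv_t. Each terminal lies in at most one gadget, so applying ∂_s∂_t preserves the factorization. Also H! = ∏(L + Y_i)!. Cauchy's estimate, together with |u_s|, |u_t| ≥ δ, gives the stated bound. ∎

### D. Proof of Theorem 3

Work with σ, which only rescales Γ by a positive constant.

**Part (a).** Let S be a separating set with |S| ≤ 2. The function E[σ_a | σ_S] is odd, and every odd function of at most two signs is linear. The Schur complement of Σ_SS therefore equals E cov(σ_{V∖S} | σ_S). By the Markov property, this matrix is block diagonal over the components of G − S. So is its inverse, which is the restriction of Γ to V ∖ S.

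**Part (b).** By (a), we may assume that s and t are adjacent or joined by three internally disjoint paths. Call a component of G − {s, t} a *branch* if it is adjacent to both. Two internally disjoint s–t paths through one branch, together with a third s–t path internally disjoint from them, give a K₄ minor. It follows that every branch is avoided by some s–t path, and then that every branch has a single vertex meeting all s–t paths through it.

Summing out branch i produces a factor proportional to exp(k_iσ_sσ_t), with k_i ≥ 0. Thus Eσ_sσ_t = tanh K, where K ≥ ∑k_i includes the direct edge if there is one. Block inversion, with S = {s, t} as in (a), gives

$$-\Gamma_{st}=\sinh K\cosh K-\sum_i\varphi_i .$$

Here φ_i = a_iᵀB_i⁻¹b_i, where a_i and b_i are the regression coefficients of the branch on σ_s and σ_t, and B_i is its residual covariance. The number φ_i depends only on the branch and on K. Components that are not branches contribute zero.

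For a branch with one vertex and two equal couplings, put x = tanh k. Then a = b = √x/(1+x), and

$$\varphi=\frac{x}{1+x^2-2x\tanh K}=\tfrac12\cosh^2\!K\;\psi(k),\qquad\psi(k):=\tanh K-\tanh(K-2k).$$

The same formula holds for any branch i. To see this, place it in parallel with a one-vertex branch of strength K − k_i. Part (a) gives Γ_st = 0 in that model, and ψ(k_i) + ψ(K − k_i) = 2 tanh K. Therefore

$$-\Gamma_{st}=\tfrac12\cosh^2\!K\,\Big(2\tanh K-\sum_i\psi(k_i)\Big).$$

The function ψ is increasing and vanishes at 0. It is convex on [0, K/2], with ψ(K/2) = tanh K. If every k_i ≤ K/2, convexity gives ψ(k_i) ≤ (2k_i/K) tanh K. If instead k₁ > K/2, it gives ∑_{i>1}ψ(k_i) ≤ ψ(K − k₁). In both cases ∑ψ(k_i) ≤ 2 tanh K, so Γ_st ≤ 0. ∎
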